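# Second-type generalized sensitivity indices and Sobol' indices: the sharp cost of ignoring correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-type generalized sensitivity indices (GSIs) of a multivariate model are built from Frobenius norms of covariance matrices, so as to take the correlations within the sensitivity functionals into account. We ask whether some other model, free of such correlations and with any number of outputs, could give the same indices. The inputs are independent, and we compare the indices of all groups of inputs up to a common normalization. First, we show that such a model always matches the indices of an $n$-output model within a factor $(c_*+o(1))\sqrt n/\log n$ as $n\to\infty$, where $c_*=\max_{s>0}s/(2\sqrt{\cosh s})\approx0.516$. Second, we show that this constant is attained by a linear model with $2^{n-1}$ inputs, even if only total indices are compared. Third, when total, first-order and total-interaction indices are all compared, the same order of magnitude is reached with $2n$ inputs. Finally, an exact match always exists for two inputs, but can fail for three inputs and two outputs.

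*Keywords:* Completely positive matrices, Generalized sensitivity indices, Hypercontractivity, Matrix norms, Sobol' indices.

## 1. Introduction

When a model returns several outputs, the Hoeffding decomposition ([1; 2]) attaches a covariance matrix to each effect of its inputs. Ranking the effects requires turning these matrices into numbers. The first-type GSIs ([3; 4]) use the trace. They amount to summing the non-normalized Sobol' indices of the outputs, or of their principal components.

The second-type GSIs use the Frobenius norm. They were proposed in [5], and Lamboni [6] defines them for the first-order, total and total-interaction effects of any group of inputs and estimates the last two from derivatives. The argument made for them in [6, Remark 1] is that the off-diagonal entries bring in the correlations between the components of the sensitivity functionals. The full matrices are studied in [7].

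A formula that contains the off-diagonal entries need not produce numbers that reveal them. The Frobenius norm is invariant under rotations, so the correlations of any single matrix can be removed without changing its index. This raises a question that we have not found in the literature. *Can all the second-type GSIs of a model be reproduced by a model whose sensitivity functionals have uncorrelated components, and if not, how closely?* Equivalently, how well can they be recovered as root-sums-of-squares of ordinary Sobol' indices of freely chosen scalar models? We call the best achievable factor the distortion. The first-type GSIs already give the factor $\sqrt n$ for $n$ outputs.

The closest results come from conic optimization and quantum information. Gram matrices of nonnegative vectors are called completely positive, and those of positive semidefinite matrices are called completely positive semidefinite ([8]). The two classes coincide up to size four ([9]) and differ from size five on ([10]). Khot and Vishnoi [11] and Buhrman, Regev, Scarpa and de Wolf [12] combined sign vectors with hypercontractivity, which in [12] yields Bell violations of order $n/\log^2n$ in dimension $n$. For that different quantity, Palazuelos [13] proved an upper bound of order $n/\sqrt{\log n}$ for the maximally entangled state. Fawzi [14] applied hypercontractivity to polyhedral approximations of the semidefinite cone. None of these works determines the distortion.

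In this paper, we find the largest distortion for $n$ outputs, including its asymptotic constant. First, we bound it by $(c_*+o(1))\sqrt n/\log n$ for any number of inputs. Second, we prove a matching lower bound for a linear model with $2^{n-1}$ inputs, using total indices only. Third, using all three kinds of indices, we reach the same order with $2n$ inputs. Finally, we show that distortion first appears with three inputs.

Our lower bounds start from the argument of [11; 12]. The exact constant needs, in addition, a moment inequality of Major [15]. The upper bound uses Gaussian threshold rounding, an idea that goes back at least to Karger, Motwani and Sudan [16].

Section 2 recalls the indices and defines the distortion. Section 3 treats a given number of outputs, and Section 4 treats models with few inputs. Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the appendices.

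### Notation

We write $\mathbf X=(X_1,\dots,X_d)$ for the inputs and $\mathbf f:\mathbb R^d\to\mathbb R^n$ for the model. The letters $u,w$ denote non-empty sets of inputs, and $\mathbb V$ denotes a covariance matrix. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle A,B\rangle=\mathrm{Tr}(AB)$ for symmetric matrices. Inequalities between vectors hold entrywise. Logarithms are natural.

We assume throughout that

- A1: the inputs are independent, have densities, and have mean $0$ and variance $1$;
- A2: every model has finitely many outputs, each with a finite second moment.

The standardization in A1 serves only to write down the examples.

## 2. Multivariate sensitivity analysis: second-type indices and diagonal models

### 2.1. Hoeffding decomposition and generalized sensitivity indices

Write the Hoeffding decomposition as $\mathbf f(\mathbf X)=\mathbf f_\emptyset+\sum_w\mathbf f_w(\mathbf X_w)$, and let $C_w=\mathbb V[\mathbf f_w(\mathbf X_w)]$. The first-order, total-effect and total-interaction covariance matrices of a group $u$ are

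$$
\Sigma_u=\sum_{w\subseteq u}C_w,\qquad \Sigma_u^{tot}=\sum_{w\cap u\neq\emptyset}C_w,\qquad \Sigma_u^{sup}=\sum_{w\supseteq u}C_w. \tag{2.1}
$$

We write $\Sigma_u^\bullet$ for any of the three, and $\Sigma=\sum_wC_w$ for the output covariance. In [6], the first-type GSIs are $\mathrm{Tr}(\Sigma_u^\bullet)/\mathrm{Tr}(\Sigma)$ and the second-type GSIs are $\|\Sigma_u^\bullet\|_F/(n\,\mathrm{Tr}(\Sigma))$.

The denominator is common to all the second-type GSIs of a model, so it affects neither their ratios nor their ranking. We drop it and call the list of all the numbers $\|\Sigma_u^\bullet\|_F$ the *table* of $\mathbf f$.

### 2.2. Diagonal models and distortion

**Definition 1.** *A model $\mathbf g:\mathbb R^d\to\mathbb R^N$ is diagonal if every matrix $\Sigma_u^\bullet(\mathbf g)$ is diagonal. Equivalently, $C_w(\mathbf g)=\mathrm{diag}(\mathbf b_w)$ for some vectors $\mathbf b_w\in\mathbb R_+^N$.*

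The equivalence follows from Möbius inversion of (2.1). The condition is stronger than having uncorrelated outputs, which concerns $\Sigma$ only.

**Lemma 1.** *Under A1, every family $(C_w)$ of positive semidefinite $N\times N$ matrices is the family of Hoeffding covariance matrices of some model.*

**Proof.** Let $F_j$ be the distribution function of $X_j$. Let $\Phi_w$ be the vector with entries $\prod_{j\in w}\sqrt2\cos(k\pi F_j(X_j))$, $k=1,\dots,N$. It is centered in each $X_j$ with $j\in w$, and its covariance is the identity. Take $\sum_wC_w^{1/2}\Phi_w$. □

**Remark 1.** By Lemma 1, every family of nonnegative vectors $(\mathbf b_w)$ comes from a diagonal model. Hence the tables of diagonal models are exactly the root-sums-of-squares of the non-normalized Sobol' indices of finitely many scalar models.

**Definition 2.** *The distortion $\delta(\mathbf f)$ is the infimum of the numbers $\lambda\ge1$ for which some diagonal model $\mathbf g$, with the same inputs and any number of outputs, satisfies*

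$$
\|\Sigma_u^\bullet(\mathbf f)\|_F\le\|\Sigma_u^\bullet(\mathbf g)\|_F\le\lambda\,\|\Sigma_u^\bullet(\mathbf f)\|_F \tag{2.2}
$$

*for all groups $u$ and all three kinds of matrices. The distortion $\delta^{tot}(\mathbf f)$ is defined in the same way, with (2.2) required for the total-effect matrices only.*

Since $\mathbf g$ can be rescaled, the distortion is the worst relative error on a ratio of two indices, for the best diagonal model.

**Proposition 1.** *Under A1-A2, $\delta^{tot}(\mathbf f)\le\delta(\mathbf f)\le\min(\sqrt n,\,2^{d/2})$.*

**Proof.** Let $B=\sum_{w\in\mathcal W}C_w$ for a family $\mathcal W$ of groups. Since $\|B\|_F\le\mathrm{Tr}(B)\le\sqrt n\|B\|_F$, the scalar choice $\mathbf b_w=\mathrm{Tr}(C_w)$ gives the bound $\sqrt n$. Since $\langle C_w,C_{w'}\rangle\ge0$, we also have

$$
\|B\|_F^2\le2^d\sum_{w\in\mathcal W}\|C_w\|_F^2\le2^d\|B\|_F^2 .
$$

Taking the $\mathbf b_w$ with disjoint supports and norms $2^{d/2}\|C_w\|_F$ gives the other bound. □

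If the matrices $C_w$ commute, one rotation of the outputs makes them all diagonal, and $\delta(\mathbf f)=1$. Distortion therefore arises only when the effects have different principal axes.

## 3. Largest distortion for a given number of outputs

Define

$$
c_*=\max_{s>0}\frac{s}{2\sqrt{\cosh s}}\approx0.516 . \tag{3.3}
$$

The maximum is attained at the positive root $s_*\approx2.065$ of $s\tanh s=2$.

### 3.1. Upper bound

**Theorem 1.** *Under A1-A2, every model with $n$ outputs satisfies*

$$
\delta(\mathbf f)\le(c_*+o(1))\frac{\sqrt n}{\log n}\qquad(n\to\infty), \tag{3.4}
$$

*where the term $o(1)$ depends only on $n$.*

**Proof.** See Appendix A. □

The diagonal model in the proof is explicit. Each eigenvector $\mathbf y$ of each $C_w$ is replaced by the event that a standard Gaussian vector has an unusually large projection on $\mathbf y$. The outputs of $\mathbf g$ are indexed by the cells of the partition that these events generate.

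### 3.2. Lower bound

Let $\mathcal V=\{\mathbf v\in\{-1,1\}^n:v_1=1\}$. The *sign model* has one input for each element of $\mathcal V$:

$$
\mathbf L_n(\mathbf x)=\frac1{\sqrt n}\sum_{\mathbf v\in\mathcal V}x_{\mathbf v}\,\mathbf v . \tag{3.5}
$$

To bound its distortion we need an inequality on the discrete cube. For a real function $h$ on $\{-1,1\}^\nu$ with the uniform measure, let $W_k(h)$ be the sum of its squared Fourier coefficients of degree $k$. For $k\geq1$, this is the variance due to interactions of order $k$. Let $S_\rho(h)=\sum_{k\ge0}\rho^kW_k(h)$.

**Lemma 2.**

*(i) For $0\le\rho\le1$ and $\theta=2\rho/(1+\rho)$,*

$$
S_\rho(h)\le\|h\|_1^{2(1-\theta)}\|h\|_2^{2\theta}. \tag{3.6}
$$

*(ii) Let $Q\to\infty$ and $2\rho\log Q\to s\in(0,\infty)$. Then, uniformly over $\nu$ and over the functions with $h(-\mathbf v)=h(\mathbf v)$,*

$$
S_\rho(h)\le(\cosh s+o(1))\left(\|h\|_1^2+\|h\|_2^2/Q\right). \tag{3.7}
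$$

**Proof.** See Appendix B. □

Point (i) is standard ([17]). Point (ii) refines the level-$k$ inequalities of [17] with Major's constants. A hyperbolic cosine also appears, in an inequality of the opposite direction, in the work of Chakrabarti and Regev [18] on symmetric sets.

**Theorem 2.** *Under A1-A2, the sign model satisfies*

$$
\delta^{tot}(\mathbf L_n)\ge(c_*-o(1))\frac{\sqrt n}{\log n}\qquad(n\to\infty). \tag{3.8}
$$

*Consequently, the suprema of $\delta$ and of $\delta^{tot}$ over all models with $n$ outputs, with the number of inputs unrestricted, are both asymptotic to $c_*\sqrt n/\log n$.*

**Proof.** See Appendix C. □

The competing model in Theorem 2 may have interactions of any order, although $\mathbf L_n$ has none. The two theorems also have a purely matrix form.

**Corollary 1.** *For all positive semidefinite $n\times n$ matrices $A_1,\dots,A_d$, there are nonnegative vectors $\mathbf b_1,\dots,\mathbf b_d$ such that, for every $\mathbf z\in\mathbb R_+^d$,*

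$$
\Big\|\sum_jz_jA_j\Big\|_F\le\Big\|\sum_jz_j\mathbf b_j\Big\|\le(c_*+o(1))\frac{\sqrt n}{\log n}\Big\|\sum_jz_jA_j\Big\|_F .
$$

*Here $o(1)$ depends only on $n$, and $c_*$ cannot be replaced by a smaller constant.*

**Proof.** The inequalities are (A.3) in Appendix A. A smaller constant would give an additive diagonal model contradicting Theorem 2. □

In other words, $c_*^2\,n/\log^2n$ is asymptotically the best factor within which completely positive matrices approximate Gram matrices of $n\times n$ semidefinite matrices, as quadratic forms on the nonnegative orthant.

## 4. Distortion of models with few inputs

### 4.1. A model with two inputs per output

The sign model has exponentially many inputs. With the total-interaction indices, the sign vectors can be stored in the interactions instead. Consider the inputs $x_{i,+},x_{i,-}$, $i=1,\dots,n$, and the model $\mathbf P_n$ with outputs

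$$
P_{n,i}(\mathbf x)=\frac1{\sqrt n}\,(x_{i,+}-x_{i,-})\prod_{l\ne i}(x_{l,+}+x_{l,-}),\qquad i=1,\dots,n. \tag{4.9}
$$

Let $\mathbf P_n^{\otimes\ell}$ be the Kronecker product of $\ell$ copies of $\mathbf P_n$ on disjoint sets of inputs. It has $2n\ell$ inputs and $n^\ell$ outputs.

**Theorem 3.** *Under A1-A2, for all $n\ge3$ and $\ell\ge1$,*

$$
\delta(\mathbf P_n^{\otimes\ell})\ge\left(\frac{\sqrt n}{e\log n}\right)^{\ell}. \tag{4.10}
$$

**Proof.** See Appendix D. □

For $\ell=1$, this is asymptotically within the factor $ec_*\approx1.40$ of the upper bound (3.4).

**Corollary 2.** *The supremum of $\delta$ over all models with $d$ inputs, with the number of outputs unrestricted, lies between $1.69^{\lfloor d/2048\rfloor}$ and $2^{d/2}$.*

**Proof.** Use Proposition 1 and Theorem 3 with $n=1024$. Adding inactive inputs does not lower $\delta$, because (2.2) forces them to be inactive in $\mathbf g$ too. □

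### 4.2. The smallest case

Write $D_u^\bullet=\|\Sigma_u^\bullet\|_F^2$, with subscripts such as $13$ standing for $\{1,3\}$. Let $\mathbf y_k=(\cos(k\pi/5),\sin(k\pi/5))^T$. The *pentagon model* has three inputs and two outputs:

$$
\mathbf f(\mathbf x)=\mathbf y_0\,x_1x_2+\frac{\mathbf y_1x_1+\mathbf y_4x_2}{\sqrt3}+\frac{\mathbf y_2\,x_1x_3+\mathbf y_3\,x_2x_3}{\sqrt6}. \tag{4.11}
$$

**Theorem 4.** *Assume A1-A2.*

*(i) If $d\le2$ or $n=1$, the table of any model equals that of some diagonal model.*

*(ii) Every diagonal model with three inputs and $D_3=D_{123}^{sup}=0$ satisfies*

$$
\begin{aligned}
&6(D_{13}+D_{23})+30(D_1^{tot}+D_2^{tot})+72D_3^{tot}\\
&\quad\le18(D_1+D_2)+9D_{12}+18(D_{13}^{tot}+D_{23}^{tot})+16D_{12}^{sup}+108(D_{13}^{sup}+D_{23}^{sup}).
\end{aligned} \tag{4.12}
$$

*(iii) The pentagon model has $D_3=D_{123}^{sup}=0$ and violates (4.12). Its distortion is greater than $1$.*

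**Proof.** See Appendix E. □

The proof rests on Horn's quadratic form ([19]) and on the five planar vectors used in [10]. The extra difficulty is that, with three inputs, the table does not give all the inner products $\langle C_w,C_{w'}\rangle$. The weights in (4.11) are chosen so that Horn's form can still be read from it.

## 5. Test cases

All the values in this section come from closed formulas.

### 5.1. Sign model ($d=2^{n-1}$)

Table 1 gives the total effect of three kinds of groups, divided by the size of the group. A subcube is the group of inputs $\mathbf v$ that agree, up to a global sign, with a prescribed pattern on $m\geq1$ given coordinates.

| Group | Frobenius norm | Trace | Norm of the diagonal |
|---|---|---|---|
| One input | $1$ | $1$ | $1/\sqrt n$ |
| Subcube | $\sqrt{m^2+n-m}\,/\,n$ | $1$ | $1/\sqrt n$ |
| All inputs | $1/\sqrt n$ | $1$ | $1/\sqrt n$ |

Table 1: Three summaries of $\Sigma_u^{tot}/|u|$ for the sign model.

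Both the trace and the diagonal distort the second-type GSIs by the full factor $\sqrt n$. Since $\Sigma$ is proportional to the identity, the outputs are already principal components. Theorem 2 says that no other diagonal model gains more than a logarithmic factor. The subcubes responsible have $m\approx s_*n/(2\log n)$.

### 5.2. Pentagon model ($d=3$, $n=2$)

| $D_1,D_2$ | $D_{12}$ | $D_{13},D_{23}$ | $D_1^{tot},D_2^{tot}$ | $D_3^{tot}$ | $D_{13}^{tot},D_{23}^{tot}$ | $D_{12}^{sup}$ | $D_{13}^{sup},D_{23}^{sup}$ |
|---|---|---|---|---|---|---|---|
| 0.1111 | 2.1161 | 0.2116 | 1.6798 | 0.0919 | 1.7864 | 1 | 0.0278 |

Table 2: Squared entries of the table of the pentagon model.

The two sides of (4.12) are $109.94$ and $109.35$, so the violation is small. For larger models it is not: by (4.10), the distortion of $\mathbf P_n$ exceeds $3.9$ for $n=10^4$ and $26$ for $n=10^6$.

## 6. Conclusion

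From three inputs on, second-type GSIs can carry information that no model with uncorrelated sensitivity functionals reproduces. For $n$ outputs and an unrestricted number of inputs, the largest loss from ignoring these correlations is asymptotic to $c_*\sqrt n/\log n$. This is only logarithmically smaller than the loss from using the first-type GSIs instead.

These are worst-case results, and they concern groups of inputs. The $d$ total indices of single inputs can always be matched by an additive scalar model. We leave open i) the exact exponential rate in Corollary 2, ii) the number of inputs needed to attain $c_*$, and iii) the distortion for a fixed small number of outputs.

## Appendix A. Proof of Theorem 1

**The kernel.** Let $Z$ be standard normal with density $\varphi$. Put $q=(\log n)/n$, and define $\tau$ by $\mathbb P(|Z|>\tau)=q$. Then $q\sim2\varphi(\tau)/\tau$ and $\tau^2\sim2\log n$. Let $h(z)=q^{-1}\mathbb 1_{[|z|>\tau]}$.

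Let $\mathbf G$ be a standard Gaussian vector of $\mathbb R^n$. For unit vectors $\mathbf y,\mathbf y'$ with inner product $\rho$, Mehler's formula gives

$$
\kappa(\rho):=\mathbb E\big[h(\mathbf y^T\mathbf G)\,h(\mathbf y'^T\mathbf G)\big]=\sum_{k\ge0}\beta_k\rho^k,\qquad \beta_k=\frac{\big(\mathbb E[h(Z)H_k(Z)]\big)^2}{k!},
$$

where $H_k$ is the monic Hermite polynomial of degree $k$. We have $\beta_0=1$, $\beta_k=0$ for odd $k$, and $\sum_k\beta_k=\mathbb E[h(Z)^2]=1/q$. Hence

$$
\kappa(\rho)\le1+\rho^2/q. \tag{A.1}
$$

Since $(H_{k-1}\varphi)'=-H_k\varphi$, each fixed even $k\ge2$ satisfies

$$
\mathbb E[h(Z)H_k(Z)]=2H_{k-1}(\tau)\varphi(\tau)/q\sim\tau^k .
$$

Thus $\beta_k\sim\tau^{2k}/k!$.

Let $\gamma=\inf_{0<|\rho|\le1}\kappa(\rho)/\rho^2$, and let $p_K$ be the Taylor polynomial of $\cosh$ of even degree $K\ge4$. Keeping the terms $k\le K$ and putting $s=\tau^2|\rho|$, we get, for fixed $K$,

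$$
\gamma\ge(1-o(1))\,\tau^4\min_{s>0}\frac{p_K(s)}{s^2}.
$$

We have $p_K(s)/s^2\ge s^{-2}+s^2/24$ and $p_K(1)\le\cosh1$. The minimizers therefore stay in a compact subset of $(0,\infty)$, on which $p_K\to\cosh$ uniformly. So the minimum tends to $\min_s\cosh(s)/s^2=1/(4c_*^2)$ as $K\to\infty$, and

$$
\gamma\ge(1-o(1))\frac{\log^2n}{c_*^2}. \tag{A.2}
$$

**The diagonal model.** Write $C_w=\sum_i\mu_{w,i}\,\mathbf y_{w,i}\mathbf y_{w,i}^T$ with $\mu_{w,i}\ge0$ and unit vectors $\mathbf y_{w,i}$. Define

$$
\xi_w=\gamma^{-1/2}\sum_i\mu_{w,i}\,h(\mathbf y_{w,i}^T\mathbf G).
$$

These random variables are nonnegative, and they are all constant on the cells $E_1,\dots,E_N$ of one finite partition. Let the $l$-th entry of $\mathbf b_w$ be $\sqrt{\mathbb P(E_l)}$ times the value of $\xi_w$ on $E_l$. Then $\mathbf b_w^T\mathbf b_{w'}=\mathbb E[\xi_w\xi_{w'}]$.

Take weights $z_w\ge0$ and put $B=\sum_wz_wC_w$. Index the pairs $(w,i)$ by $a$, and set $\omega_a=z_w\mu_{w,i}\geq0$ and $\rho_{aa'}=\mathbf y_a^T\mathbf y_{a'}$. Then

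$$
\mathrm{Tr}(B)=\sum_a\omega_a,\qquad\|B\|_F^2=\sum_{a,a'}\omega_a\omega_{a'}\rho_{aa'}^2,\qquad\Big\|\sum_wz_w\mathbf b_w\Big\|^2=\frac1\gamma\sum_{a,a'}\omega_a\omega_{a'}\kappa(\rho_{aa'}).
$$

The definition of $\gamma$, the bound (A.1) and $\mathrm{Tr}(B)^2\le n\|B\|_F^2$ give

$$
\|B\|_F^2\le\Big\|\sum_wz_w\mathbf b_w\Big\|^2\le\frac{n+1/q}{\gamma}\,\|B\|_F^2\le(c_*^2+o(1))\frac{n}{\log^2n}\,\|B\|_F^2, \tag{A.3}
$$

where the last step uses (A.2). Each matrix in (2.1) corresponds to weights $z_w\in\{0,1\}$, and Lemma 1 provides the model $\mathbf g$. □

## Appendix B. Proof of Lemma 2

We use two published inequalities.

- Bonami's inequality ([17, Chapter 9]): $S_\rho(h)\le\|h\|_{1+\rho}^2$ for $0\le\rho\le1$.
- Major's inequality ([15, Theorem 2]): let $P$ be a multilinear polynomial on $\{-1,1\}^\nu$, homogeneous of degree $k$, with $\mathbb E[P^2]=1$. Then, for every even $r\ge2$,
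$$
\mathbb E[P^r]\le1\cdot3\cdots(kr-1)\,(k!)^{-r/2}.
$$

Point (i) follows from Bonami's inequality and Hölder's inequality, since $1/(1+\rho)=(1-\theta)+\theta/2$.

For Point (ii), let $\mathcal N=\|h\|_1^2+\|h\|_2^2/Q$. Then $\|h\|_1^2\le\mathcal N$ and $\|h\|_2^2\le Q\mathcal N$, so

$$
\|h\|_1^{2(1-\theta)}\|h\|_2^{2\theta}\le Q^\theta\mathcal N\qquad(0\le\theta\le1). \tag{B.1}
$$

Clearly $W_0(h)\le\mathcal N$. Fix $k\ge1$ with $W_k(h)>0$, and let $P$ be the degree-$k$ part of $h$ divided by $\sqrt{W_k(h)}$. Let $r$ be the smallest even integer with $r\ge(2\log Q)/k$, and let $r'$ be its conjugate exponent.

Hölder's inequality and (B.1) with $\theta=2/r$ give $\|h\|_{r'}^2\le Q^{2/r}\mathcal N\le e^k\mathcal N$. Stirling's formula gives $1\cdot3\cdots(kr-1)\le\sqrt2\,(kr/e)^{kr/2}$. By Major's inequality,

$$
W_k(h)=(\mathbb E[hP])^2\le\|h\|_{r'}^2\|P\|_r^2\le2^{1/r}\frac{(kr)^k}{k!}\,\mathcal N .
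$$

As $Q\to\infty$, we have $r\to\infty$ and $\rho kr\to s$. Hence $\rho^kW_k(h)\le(s^k/k!+o(1))\mathcal N$ for each fixed $k$, uniformly in $h$ and $\nu$.

For the tail, note that $2\rho\le1$ for large $Q$. Point (i) at $2\rho$ and (B.1) give

$$
\sum_{k>K}\rho^kW_k(h)\le2^{-K}S_{2\rho}(h)\le2^{-K}Q^{4\rho}\mathcal N=2^{-K}(e^{2s}+o(1))\mathcal N .
$$

Since $h$ is even, $W_k(h)=0$ for odd $k$. Thus $S_\rho(h)\le(\cosh s+2^{-K}e^{2s}+o(1))\mathcal N$ for each fixed $K$. Letting $K\to\infty$ proves (3.7). □

## Appendix C. Proof of Theorem 2

Here $d=2^{n-1}$. Put $A_{\mathbf v}=\mathbf v\mathbf v^T/n$. The total-effect matrix of a group $u\subseteq\mathcal V$ is $A(u)=\sum_{\mathbf v\in u}A_{\mathbf v}$. We have $\|A_{\mathbf v}\|_F=1$ and $A(\mathcal V)=(d/n)I_n$, so $\|A(\mathcal V)\|_F=d/\sqrt n$.

Consider a diagonal model with vectors $\mathbf b_w$, and let $\mathbf t(u)=\sum_{w\cap u\ne\emptyset}\mathbf b_w$. Suppose that

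$$
\|A(u)\|_F\le\|\mathbf t(u)\|\le\lambda\|A(u)\|_F\qquad\text{for all }u\subseteq\mathcal V. \tag{C.1}
$$

We may assume $\lambda\le\sqrt n$, since otherwise there is nothing to prove. Set

$$
m=\Big\lceil\frac{s_*n}{2\log n}\Big\rceil,\qquad\rho=\frac mn,\qquad Q=n\log n,\qquad M=n2^m .
$$

Then $2\rho\log Q\to s_*$. All the terms $o(1)$ below depend only on $n$.

**Step 1: separating the interactions of very high order.** Define

$$
\mathbf a_{\mathbf v}=\sum_{w\ni\mathbf v,\ |w|\le M}\mathbf b_w,\qquad\mathbf r=\sum_{|w|>M}\mathbf b_w .
$$

Then $\mathbf 0\le\mathbf a_{\mathbf v}\le\mathbf t(\{\mathbf v\})$, so that

$$
\|\mathbf a_{\mathbf v}\|\le\lambda,\qquad\mathbf 0\le\mathbf t(u)\le\mathbf r+\sum_{\mathbf v\in u}\mathbf a_{\mathbf v}. \tag{C.2}
$$

**Step 2: random groups.** Let $R$ contain each input independently with probability $p\ge1/(nM)$. Then

$$
\mathbb E[\mathbf t(R)]=\sum_w\big(1-(1-p)^{|w|}\big)\mathbf b_w,\qquad\mathbb E\|A(R)\|_F^2=\frac{p^2d^2}{n}+p(1-p)d .
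$$

Since $pd\ge2^{n-m-1}/n^2$, the last term is negligible. Jensen's inequality and (C.1) give

$$
\|\mathbb E[\mathbf t(R)]\|\le(1+o(1))\,\lambda pd/\sqrt n .
$$

First take $p=1/M$. Then $\mathbb E[\mathbf t(R)]\ge(1-1/e)\mathbf r$. Using $\lambda\le\sqrt n$, we get, for large $n$,

$$
\|\mathbf r\|\le2d/M. \tag{C.3}
$$

Next take $p=1/(nM)$. For $|w|\le M$ we have $1-(1-p)^{|w|}\ge(1-1/n)\,p|w|$. Moreover $\sum_{|w|\le M}|w|\,\mathbf b_w=\sum_{\mathbf v}\mathbf a_{\mathbf v}$. Hence

$$
\Big\|\frac1d\sum_{\mathbf v\in\mathcal V}\mathbf a_{\mathbf v}\Big\|\le(1+o(1))\frac{\lambda}{\sqrt n}. \tag{C.4}
$$

**Step 3: subcubes.** Extend $\mathbf a$ to $\{-1,1\}^n$ by $\mathbf a_{-\mathbf v}=\mathbf a_{\mathbf v}$, and let $\mathbf V$ be uniform on $\{-1,1\}^n$. Take a set $J$ of $m$ coordinates and a pattern $\boldsymbol\sigma\in\{-1,1\}^J$. Let $u=\{\mathbf v\in\mathcal V:\mathbf v_J=\pm\boldsymbol\sigma\}$, which has $2^{n-m}$ elements.

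Both $A_{\mathbf v}$ and $\mathbf a_{\mathbf v}$ are even in $\mathbf v$, so their averages over $u$ are conditional expectations given $\mathbf V_J=\boldsymbol\sigma$. The $J\times J$ block of $A(u)/|u|$ is $\boldsymbol\sigma\boldsymbol\sigma^T/n$, so $\|A(u)\|_F/|u|\ge m/n$. By (C.3), $\|\mathbf r\|/|u|\le1/n$. Combining these bounds with (C.1) and (C.2) gives

$$
\big\|\mathbb E[\mathbf a_{\mathbf V}\mid\mathbf V_J=\boldsymbol\sigma]\big\|\ge\frac{m-1}{n}. \tag{C.5}
$$

**Step 4: averaging.** Let $h_1,\dots,h_N$ be the coordinates of $\mathbf v\mapsto\mathbf a_{\mathbf v}$. They are even and nonnegative, so $\|h_l\|_1=\mathbb E[h_l]$. By (C.4) and (C.2),

$$
\sum_l\|h_l\|_1^2\le(1+o(1))\frac{\lambda^2}{n},\qquad\sum_l\|h_l\|_2^2\le\lambda^2 .
$$

Choose $J$ uniformly among the sets of size $m$. It contains a given set of $k$ coordinates with probability $\binom mk/\binom nk\le\rho^k$. By Parseval's identity, the mean of $(\mathbb E[h_l(\mathbf V)\mid\mathbf V_J])^2$ is at most $S_\rho(h_l)$. Squaring and averaging (C.5), and then applying Lemma 2(ii), we obtain

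$$
\Big(\frac{m-1}{n}\Big)^2\le\sum_lS_\rho(h_l)\le(\cosh s_*+o(1))\Big(\frac{\lambda^2}{n}+\frac{\lambda^2}{n\log n}\Big).
$$

Since $(m-1)/n\sim s_*/(2\log n)$, this gives (3.8). The last assertion of the theorem follows from Theorem 1 and $\delta^{tot}\le\delta$. □

## Appendix D. Proof of Theorem 3

Let $\mathcal I=\{1,\dots,\ell\}\times\{1,\dots,n\}$. The inputs are indexed by $\mathcal I\times\{-1,1\}$. For $\mathbf v=(\mathbf v^1,\dots,\mathbf v^\ell)\in\{-1,1\}^{\mathcal I}$, put

$$
\mathbf y_{\mathbf v}=n^{-\ell/2}\,\mathbf v^1\otimes\cdots\otimes\mathbf v^\ell,\qquad w(\mathbf v)=\{(i,v_i):i\in\mathcal I\}.
$$

Expanding (4.9) gives $\mathbf P_n^{\otimes\ell}(\mathbf x)=\sum_{\mathbf v}\mathbf y_{\mathbf v}\prod_{i\in\mathcal I}x_{i,v_i}$. Thus $C_{w(\mathbf v)}=\mathbf y_{\mathbf v}\mathbf y_{\mathbf v}^T$, and all other $C_w$ vanish.

Let a diagonal model with vectors $\mathbf b_w$ satisfy (2.2). If $w$ is contained in no $w(\mathbf v)$, then $\Sigma_w^{sup}=0$. If $w$ is a proper subset of some $w(\mathbf v)$, then $\Sigma_w=0$. In both cases (2.2) forces $\mathbf b_w=\mathbf 0$. Only the vectors $\mathbf a_{\mathbf v}=\mathbf b_{w(\mathbf v)}$ remain.

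Let $\mathbf V$ be uniform on $\{-1,1\}^{\mathcal I}$. Applying (2.2) to $\Sigma^{sup}_{w(\mathbf v)}$ and to $\Sigma$ gives

$$
\|\mathbf a_{\mathbf v}\|\le\lambda,\qquad\|\mathbb E[\mathbf a_{\mathbf V}]\|\le\lambda\big\|\mathbb E[\mathbf y_{\mathbf V}\mathbf y_{\mathbf V}^T]\big\|_F=\lambda n^{-\ell/2}. \tag{D.1}
$$

Let $J\subseteq\mathcal I$ have $m_j$ elements in the $j$-th block, and let $\boldsymbol\sigma\in\{-1,1\}^J$. Apply (2.2) to the total-interaction matrix of the group $\{(i,\sigma_i):i\in J\}$, or to $\Sigma$ if $J$ is empty. The Frobenius norm is multiplicative over Kronecker products, so

$$
\big\|\mathbb E[\mathbf a_{\mathbf V}\mid\mathbf V_J=\boldsymbol\sigma]\big\|\ge\big\|\mathbb E[\mathbf y_{\mathbf V}\mathbf y_{\mathbf V}^T\mid\mathbf V_J=\boldsymbol\sigma]\big\|_F\ge\prod_{j=1}^\ell\frac{m_j}{n}.
$$

Now let $J$ contain each element of $\mathcal I$ independently with probability $\rho=1/\log n$, and let $\boldsymbol\sigma$ be uniform. The mean square of the right-hand side is at least $\rho^{2\ell}$. The mean square of the left-hand side is $\sum_lS_\rho(h_l)$, where the $h_l\ge0$ are the coordinates of $\mathbf a$. By (3.6), Hölder's inequality in $l$, and (D.1),

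$$
\rho^{2\ell}\le\Big(\sum_l\|h_l\|_1^2\Big)^{1-\theta}\Big(\sum_l\|h_l\|_2^2\Big)^{\theta}\le\lambda^2n^{-\ell(1-\theta)} .
$$

Since $n^\theta\le n^{2\rho}=e^2$, we obtain (4.10). □

## Appendix E. Proof of Theorem 4

For Point (i), a model with one output is diagonal. If $d\le2$, there are at most three matrices $C_w$, and their Gram matrix is positive semidefinite with nonnegative entries. Every such matrix of size at most four is the Gram matrix of nonnegative vectors ([9]). The table depends only on the Gram matrix, so Lemma 1 gives the result.

For Points (ii) and (iii), consider any three-input model with $D_3=D_{123}^{sup}=0$, that is, $C_3=C_{123}=0$. The matrices entering (4.12) are

$$
\begin{gathered}
\Sigma_1=C_1,\quad\Sigma_2=C_2,\quad\Sigma_{ij}^{sup}=C_{ij},\\
\Sigma_{12}=C_1+C_2+C_{12},\quad\Sigma_{13}=C_1+C_{13},\quad\Sigma_{23}=C_2+C_{23},\\
\Sigma_1^{tot}=C_1+C_{12}+C_{13},\quad\Sigma_2^{tot}=C_2+C_{12}+C_{23},\quad\Sigma_3^{tot}=C_{13}+C_{23},\\
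\Sigma_{13}^{tot}=C_1+C_{12}+C_{13}+C_{23},\quad\Sigma_{23}^{tot}=C_2+C_{12}+C_{13}+C_{23}.
\end{gathered}
$$

Put $(B_0,\dots,B_4)=(C_{12},\,3C_1,\,6C_{13},\,6C_{23},\,3C_2)$, with indices taken modulo $5$. We claim that the right-hand side of (4.12) minus its left-hand side equals

$$
\mathcal H=\Big\|\sum_kB_k\Big\|_F^2-4\sum_k\langle B_k,B_{k+1}\rangle. \tag{E.1}
$$

Both expressions are invariant under exchanging inputs $1$ and $2$. Up to this symmetry, expanding either one gives the following coefficients.

| Term | Coefficient | Term | Coefficient | Term | Coefficient |
|---|---|---|---|---|---|
| $\langle C_1,C_1\rangle$ | $9$ | $\langle C_1,C_{12}\rangle$ | $-6$ | $\langle C_1,C_2\rangle$ | $18$ |
| $\langle C_{13},C_{13}\rangle$ | $36$ | $\langle C_1,C_{13}\rangle$ | $-36$ | $\langle C_1,C_{23}\rangle$ | $36$ |
| $\langle C_{12},C_{12}\rangle$ | $1$ | $\langle C_{13},C_{23}\rangle$ | $-72$ | $\langle C_{12},C_{13}\rangle$ | $12$ |

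This proves the claim.

For a diagonal model, $\mathcal H$ is a sum, over the diagonal entries, of values of Horn's form at nonnegative arguments. That form can be written as

$$
\Big(\sum_kz_k\Big)^2-4\sum_kz_kz_{k+1}=(z_0-z_1+z_2-z_3+z_4)^2+4z_0z_3+4z_4(z_1-z_0).
$$

By cyclic symmetry we may assume that $z_0$ is the smallest argument, and the form is then nonnegative. This proves Point (ii).

For the pentagon model, $B_k=\mathbf y_k\mathbf y_k^T$. Therefore $\sum_kB_k=\frac52I_2$ and $\langle B_k,B_{k+1}\rangle=\cos^2(\pi/5)$, which gives

$$
\mathcal H=\frac{25}{2}-20\cos^2\frac\pi5=5-\frac{5\sqrt5}{2}<0 .
$$

Finally, let a diagonal model $\mathbf g$ satisfy (2.2) for the pentagon model $\mathbf f$. Then $\mathbf g$ also has $D_3=D_{123}^{sup}=0$, so it obeys (4.12). Write $\mathcal L$ and $\mathcal R$ for the two sides of (4.12), whose coefficients are positive. Then

$$
\mathcal L(\mathbf f)\le\mathcal L(\mathbf g)\le\mathcal R(\mathbf g)\le\lambda^2\mathcal R(\mathbf f).
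$$

Hence $\delta(\mathbf f)^2\ge\mathcal L(\mathbf f)/\mathcal R(\mathbf f)>1$, which proves Point (iii). □
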